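# LIMITS OF TENSOR-TRAIN NETWORKS WITH EQUAL TT-CORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training can drive a neural network towards a function that no network of the same size represents, and the weights then diverge. For shallow tensor networks, representing such a limit may require a width that grows with the number of inputs. Tensor-Train networks with different TT-cores, on the other hand, contain all their limits. We ask what width is needed to represent a limit when the TT-cores are equal, as they are in a recurrent network. We prove that every limit of equal-core networks of width $r\ge2$ and depth $d\ge 3r^5$ is an equal-core network of width $r^2$. Width $r^2-1$ is not enough, even for inputs of dimension two. Width $3r^6$ suffices at every depth.

## 1 INTRODUCTION

The expressive power of an architecture can be measured by the functions it represents exactly or by those it approximates arbitrarily well. When the two classes differ, a learning problem may have no minimizer. For networks built from multilinear layers, the difference is a question about the closure of a set of tensors.

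In 2016, Nadav Cohen, Or Sharir and Amnon Shashua identified shallow networks with the CP-decomposition (Cohen et al., 2016). In 2018, Valentin Khrulkov, Alexander Novikov and Ivan Oseledets related recurrent networks to the Tensor-Train decomposition and proved an exponential separation from shallow ones (Khrulkov et al., 2018). The paper Anonymous (n.d.) extends the separation to the set $\mathbb M^{eq}_r$ of tensors with equal inner TT-cores of width $r$. It treats this set as an algebraic variety, which leads to our question: *is $\mathbb M^{eq}_r$ closed, and if not, how wide must an equal-core network be to represent its limit points?*

The neighbouring formats behave in two opposite ways. Tensor-Train networks with different cores form a closed set (Landsberg et al., 2012; Barthel et al., 2022). Shallow networks do not (de Silva & Lim, 2008): the W state of order $d$ has CP-rank $d$ and is a limit of tensors of CP-rank two. The same tensor is a limit of equal-core *rings* of width two, but an equal-core ring representing it needs width at least $d^{1/3-o(1)}$ (Pérez-García et al., 2007; Michałek & Shitov, 2019). In 2019, Adam Czapliński, Mateusz Michałek and Tim Seynnaeve studied the closedness of such rings systematically (Czapliński et al., 2019).

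General methods turn limits into exact representations at a cost that depends on the order of the tensor (Christandl et al., 2020; Bik et al., 2023). Florido-Llinàs et al. (2025) give canonical forms for equal-core networks with a boundary. For our question, known results give width $(d-1)r$ (see Subsection 2.2). We know of no earlier bound independent of $d$.

**Relevance.** Equal cores make the number of parameters independent of the depth. If limits required a width growing with $d$, a small recurrent network could approximate functions that have no small recurrent representation. Lower bounds for exact representation would then say little about approximation.

**Scientific novelty.** We show that passing to a limit costs exactly a squaring of the width, once the depth exceeds a polynomial in the width (Theorem 2). The wider network can be chosen with bounded weights. We also show that every limit of equal-core rings becomes exactly representable, at a width independent of the length, when boundary vectors are allowed (Corollary 10).

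## 2 MAIN RESULT

We work over $\mathbb R$. The same statements and proofs hold over $\mathbb C$.

### 2.1 DEFINITION OF THE MODEL

Fix a depth $d\ge3$ and mode sizes $(n_{first},n,\dots,n,n_{last})$. Put $m=d-2$ and $[n]=\{1,\dots,n\}$. For a tuple $A=(A_1,\dots,A_n)$ of square matrices and a word $w=i_1\dots i_k$ over $[n]$, write $|w|=k$ and $A_w=A_{i_1}\cdots A_{i_k}$. The empty word gives $I$. We extend this notation linearly to combinations of words.

An *equal-core network of width $r$* is a triple $(U,A,V)$ with $U\in\mathbb R^{n_{first}\times r}$, $A_i\in\mathbb R^{r\times r}$ and $V\in\mathbb R^{r\times n_{last}}$. The entries of these matrices are its *weights*. Its tensor $\mathbf X$ has the slices

$$\mathbf X(w)=UA_wV,\qquad w\in[n]^m. \tag{1}$$

Thus $U$ and $V$ are the outer TT-cores, and the $A_i$ are the slices of the shared inner core. We denote the set of these tensors by $\mathbb M^{eq}_r$ and its Euclidean closure by $\operatorname{cl}\mathbb M^{eq}_r$.

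### 2.2 LIMITS OF NETWORKS WITH DIFFERENT TT-CORES

Let $\mathbb M_r$ be the set obtained when the $m$ inner cores may differ. The following result is known; see Barthel et al. (2022, Proposition 1).

**Theorem 1.** *The set $\mathbb M_r$ is closed.*

Different cores can be made equal by storing the position in the hidden state, as in Pérez-García et al. (2007). Take the direct sum of the $d-1$ hidden spaces and place the inner cores on the block superdiagonal. This gives

$$\operatorname{cl}\mathbb M^{eq}_r\subset\mathbb M_r\subset\mathbb M^{eq}_{(d-1)r}. \tag{2}$$

### 2.3 LIMITS OF NETWORKS WITH EQUAL TT-CORES

**Theorem 2.** *Let $r\ge2$, $n\ge2$ and $d\ge3r^5$. Then*

$$\operatorname{cl}\mathbb M^{eq}_r\subset\mathbb M^{eq}_R\quad\Longleftrightarrow\quad R\ge r^2 .$$

*Moreover, there is a constant $C$, depending on $r$, $d$ and the mode sizes, such that every tensor in $\operatorname{cl}\mathbb M^{eq}_r$ with entries in $[-1,1]$ is represented by an equal-core network of width $r^2$ with weights in $[-C,C]$.*

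Together with (2), this gives $\operatorname{cl}\mathbb M^{eq}_r\subset\mathbb M^{eq}_{3r^6}$ for every $d$.

**Remark 1.** In particular, $\mathbb M^{eq}_r$ is not closed at these depths. The expressivity theorem of Anonymous (n.d.) is unaffected, since its argument can be carried out in the space of cores.

To prove the upper bound, we let the weights be Laurent series in a parameter $t$ and assume that the tensor has no poles. Formula (1) makes sense for words of every length, but it may have poles on lengths other than $m$. We construct another extension to all lengths that has no poles and has Hankel rank at most $r^2$. A classical lemma then gives weights without poles.

The construction separates the growth rates of the products $A_w$ one at a time. This idea comes from expansions of matrix powers in max-plus algebra (Nachtigall, 1997; Sergeev & Schneider, 2012). Here the contributions of different rates can cancel, and Lemma 8 handles these cancellations.

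### 2.4 POWER SERIES REMINDER

Let $K=\mathbb R((t))$ and $\mathcal O=\mathbb R[[t]]$. A matrix $x$ is *integral* if its entries lie in $\mathcal O$, and $\bar x$ then denotes its value at $t=0$.

A tuple of $s\times s$ matrices is *nilpotent* if all sufficiently long products vanish. In that case all products of length $s$ vanish. In characteristic zero, a non-unital algebra of traceless matrices is nilpotent.

The *Hankel rank* of a matrix-valued function $\Phi$ on words is the rank of the matrix with entry $\Phi(vw)_{ij}$ in row $(i,v)$ and column $(w,j)$. The next lemma is the Fatou property of principal ideal domains (Fliess, 1974; Berstel & Reutenauer, 2011).

**Lemma 3** (integral weights)**.** *If $\Phi$ is integral on all words and has Hankel rank at most $R$ over $K$, then $\Phi(w)=U'A'_wV'$ for an integral network of width $R$.*

*Proof.* Let $L$ be the $\mathcal O$-span of the rows of the Hankel matrix. Restriction to at most $R$ suitable columns is injective on $L$, so $L$ is free of rank at most $R$. For a letter $k$, the shift $\xi(w,j)\mapsto\xi(kw,j)$ sends row $(i,v)$ to row $(i,vk)$ and therefore preserves $L$.

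Fix a basis of $L$. Let $A'_k$ be the matrices of the shifts, let $U'$ hold the coordinates of the rows $(i,\varnothing)$, and let $V'$ hold the evaluations at $(\varnothing,j)$. Pad with zeros to width $R$. □

The second lemma is a standard fact about the non-archimedean joint spectral radius; compare Breuillard & Fujiwara (2021).

**Lemma 4** (scaling)**.** *Let $A$ be a non-nilpotent tuple of $s\times s$ matrices over $K$. After adjoining a root of $t$, dividing $A$ by a nonzero scalar and changing the basis, $A$ is integral and $\bar A$ is not nilpotent.*

*Proof.* We use a theorem of Procesi (1976). For generic matrices over $\mathbb Q$, the algebra generated by the traces of words is generated by the traces of a finite set $\Omega$ of nonempty words, and the words span a finitely generated module over it.

Since $A$ is not nilpotent, $\operatorname{tr}A_w\ne0$ for some $w\in\Omega$. Divide $A$ by $t^\alpha$, where $\alpha=\min_{w\in\Omega}\operatorname{ord}_t(\operatorname{tr}A_w)/|w|$. Now all these traces are integral and one is a unit. Hence the $\mathcal O$-span of all $A_w$ is finitely generated, and $\sum_wA_w\mathcal O^s$ is an invariant lattice. In a basis of this lattice $A$ is integral. The unit trace shows that $\bar A$ is not nilpotent. □

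Finally, let $y$ be an integral square matrix. By Hensel's lemma, applied to its characteristic polynomial, the underlying module splits uniquely into two $y$-invariant summands such that $y$ is invertible on the first and nilpotent modulo $t$ on the second. We write $\pi(y)$ for the projector onto the first. Both $\pi(y)$ and the inverse of $y$ on that summand, extended by zero, lie in $y\,\mathcal O[y]$.

### 2.5 WIDTH $r^2$ IS SUFFICIENT

Put $T=r^2$. Fix an infinite sequence of nonempty words of length at most $T$ in which each such word occurs infinitely often. Given an integral tuple $A$, start with $E=0$. For each word $w$ of the sequence in turn, replace $E$ by

$$E+\pi\big((I-E)A_w(I-E)\big).$$

Each increment is an idempotent orthogonal to the current $E$, so the process stabilizes at an idempotent $E=E(A)$. For a block diagonal tuple it is computed block by block. For nonempty $w$, define

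$$A_i^\circ=(I-E)A_i(I-E),\qquad \theta(w)=A_w-A^\circ_w .$$

Informally, $\theta(w)$ collects the trajectories that visit the image of $E$.

**Lemma 5** (the complement of $E$)**.** *Let $A$ be integral and block diagonal, with blocks of size at most $r$. Then the matrices $(I-\bar E)\bar A_i$ generate a nilpotent two-sided ideal of the unital algebra generated by $\bar A$. In particular, $\bar A^\circ$ is nilpotent, and $E\ne0$ unless $\bar A$ is nilpotent.*

*Proof.* It suffices to treat one block. Let $\mathcal A$ be the span of the $\bar A_w$ with $w$ nonempty. It contains $\bar E$. It has dimension at most $T$, so it is spanned by words of length at most $T$.

For each such word, stabilization means that $(I-\bar E)\bar A_w(I-\bar E)$ is nilpotent. Thus the right ideal $(I-\bar E)\mathcal A$ consists of traceless matrices and is nilpotent. So is the two-sided ideal it generates. □

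**Setting for Lemmas 6–8.** Let $A$ be as in Lemma 5, and assume that $\operatorname{rank}E\le r$. Let $e_1,\dots,e_q$ be the nonzero increments, so that $q\le r$. Let $w_j$ be the word that produced $e_j$, and put $l_j=|w_j|\le T$. With $E_j=e_1+\dots+e_j$, write

$$y_j=(I-E_{j-1})A_{w_j}(I-E_{j-1}),\qquad e_j=\pi(y_j),\qquad \gamma_j=e_jy_j=e_jA_{w_j}e_j .$$

Let $\gamma_j^{-1}$ be the inverse of $\gamma_j$ on the image of $e_j$, extended by zero on its kernel.

Assign degrees $1$, $0$ and $-l_j$ to the generators $A_i$, $e_j$ and $\gamma_j^{-1}$. For $k\in\mathbb Z$, let $\mathcal G_k$ be the $\mathcal O$-span of their products of total degree $k$, with $I\in\mathcal G_0$. Its elements are polynomials in $A$ over $\mathcal O$. They are therefore integral and block diagonal, and $\mathcal G_k$ is free of finite rank.

The formal direct sum $\mathcal G=\bigoplus_k\mathcal G_k$ is a graded ring. Let $\mathcal C=\mathcal GE\mathcal G$ be the graded ideal generated by $E$, and put

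$$\mathcal D=\mathcal C/t\mathcal C .$$

This is a graded $\mathcal G$-bimodule. It differs from entrywise reduction: a matrix divisible by $t$ can be nonzero in $\mathcal D$. Note that $\theta(w)\in\mathcal C_{|w|}$.

**Lemma 6** (an invertible element of degree one)**.** *Put $\mathcal E_k=E\mathcal G_kE$. There are an idempotent $f\in\mathcal E_0$ with $\mathcal E_0f\mathcal E_0=\mathcal E_0$ and elements $\delta\in f\mathcal E_1f$, $\delta^{-1}\in f\mathcal E_{-1}f$ with $\delta\delta^{-1}=\delta^{-1}\delta=f$.*

*Proof.* Split $w_j=w'w''$ and put $h=e_jA_{w'}EA_{w''}e_j$. Then

$$h\gamma_j^{-1}=e_j-e_jA_{w'}(I-E)A_{w''}\gamma_j^{-1}.$$

The last term is zero if $w''$ is empty. Otherwise it is nilpotent modulo $t$, by Lemma 5. By the Cayley–Hamilton theorem, $h\gamma_j^{-1}$ is invertible in $e_j\mathcal G_0e_j$. So $h$ has an inverse $h^{-1}\in e_j\mathcal G_{-l_j}e_j$.

Taking $|w'|=1$ gives $e_j=(e_jA_{w'}E)(EA_{w''}h^{-1})\in\mathcal E_1\mathcal E_{-1}$. Taking $|w''|=1$ gives $e_j=(h^{-1}A_{w'}E)(EA_{w''}e_j)\in\mathcal E_{-1}\mathcal E_1$. Summing over $j$, we obtain

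$$\mathcal E_1\mathcal E_{-1}=\mathcal E_{-1}\mathcal E_1=\mathcal E_0 .$$

By Morita's theorem (Jacobson, 1989, Chapter 3), $\mathcal E_1\otimes_{\mathcal E_0}-$ is then a self-equivalence of the category of left $\mathcal E_0$-modules.

The ring $\mathcal E_0$ is a finite module over the complete local ring $\mathcal O$, hence semiperfect. It therefore has an idempotent $f$ such that $\mathcal E_0f\mathcal E_0=\mathcal E_0$ and $\mathcal E_0f$ is the sum of one copy of each finitely generated indecomposable projective module (Lam, 2001, §§23, 25). An equivalence permutes these modules, so $\mathcal E_0f\cong\mathcal E_1f$.

Let $\delta$ be the image of $f$ under this isomorphism. Then $\delta=f\delta f$ and $\mathcal E_1f=\mathcal E_0\delta$. Thus $f\in\mathcal E_{-1}\mathcal E_1f=\mathcal E_{-1}\delta$, which gives a left inverse in $f\mathcal E_{-1}f$. A left inverse of an operator on the image of $f$ is two-sided. □

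We write $\delta^0=f$.

**Lemma 7** (negligible products)**.** *Let $g_1,\dots,g_s\in\mathcal G$ be homogeneous, with $(\bar g_1,\dots,\bar g_s)$ nilpotent. Every product of $T$ of them acts as zero on $\mathcal D$, on either side.*

*Proof.* The module $Q=\mathcal G_0f$ consists of block diagonal matrices, so its rank is at most $r\cdot\operatorname{rank}f\le T$. A homogeneous $g$ acts on it by $x\mapsto gx\delta^{-\deg g}$, and this action respects products.

Long products of the $g_i$ are divisible entrywise by any prescribed power of $t$. Since $Q$ is finitely generated, long enough products map $Q$ into $tQ$. So the $g_i$ act on $Q/tQ$ as a nilpotent tuple. This space has dimension at most $T$, so products of length $T$ already vanish on it.

By Lemma 6, $\mathcal C=\mathcal Gf\mathcal G=Q\mathcal G$. Hence these products map $\mathcal C$ into $t\mathcal C$. For the other side, use $f\mathcal G_0$. □

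The next lemma is the main step. It says that the projectors and inverses we have introduced can be eliminated without dividing by $t$ and without changing the length.

**Lemma 8** (words of one length suffice)**.** *If $m\ge2r^5+2r^2$, then $\mathcal C_m$ is spanned over $\mathcal O$ by the matrices $\theta(w)$ with $|w|=m$.*

*Proof.* Let $H_k\subset\mathcal D_k$ be spanned by the classes of $\theta(w)$ with $|w|=k$, and let $H=\bigoplus_{k\ge1}H_k$. By Nakayama's lemma it suffices to show that $H_m=\mathcal D_m$.

We have $\theta(wi)=\theta(w)A_i+A^\circ_w\theta(i)$, and a symmetric formula for $\theta(iw)$. By Lemmas 5 and 7, $A^\circ_w$ annihilates $\mathcal D$ when $|w|\ge T$. Therefore

$$H_{k+1}=\sum_iH_kA_i=\sum_iA_iH_k\qquad(k\ge T). \tag{3}$$

*Step 1.* Put $k_0=T$ and $k_j=k_{j-1}+2Tl_j$. We prove by induction on $j$ that

$$e_jH_{k+l_j}=\gamma_jH_k\quad\text{and}\quad e_jH_k\subset H_k\qquad(k\ge k_j). \tag{4}$$

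For $k\ge k_{j-1}$, the induction hypothesis and (3) give $y_jH_k\subset H_{k+l_j}$. Multiplying by $e_j$ gives $\gamma_jH_k\subset e_jH_{k+l_j}$. Since $\gamma_j$ is injective on $e_j\mathcal D$,

$$\dim e_jH_k\le\dim e_jH_{k+l_j}\le r\cdot\operatorname{rank}e_j\le T .$$

So $\gamma_jH_{k'}=e_jH_{k'+l_j}$ for some $k'$ between $k_{j-1}$ and $k_{j-1}+Tl_j$. Multiplying on the right by the $A_i$ and using (3) extends this equality to all $k\ge k'$.

The matrix $(I-e_j)y_j$ is nilpotent modulo $t$. By Lemma 7, $y_j^T$ and $\gamma_j^T$ therefore act identically on $\mathcal D$. For $k\ge k'+Tl_j$ we get

$$e_jH_k=\gamma_j^TH_{k-Tl_j}=y_j^TH_{k-Tl_j}\subset H_k .$$

This proves (4). Note that $k_q\le r^2+2r^5$.

*Step 2.* We show that $E\mathcal D_k\subset H_k$ for $k\ge k_q$.

By (4), $\gamma_jH_k\subset H_{k+l_j}$ and $\gamma_j^{-1}H_{k+l_j}\subset H_k$ for $k\ge k_q$. Thus every generator preserves $H$ in large degrees when acting on the left. Step 1 is symmetric in left and right. Hence every homogeneous $g\in\mathcal G$ satisfies

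$$gH_k+H_kg\subset H_{k+\deg g}\quad\text{for all sufficiently large }k, \tag{5}$$

with a threshold that may depend on $g$.

Fix $j$. Let $Z$ be the span of the homogeneous $x\in e_j\mathcal D$ such that $\gamma_j^\nu x\in H$ for all large $\nu$. It is stable under left multiplication by $\gamma_j^{\pm1}$. By (5), it is stable under right multiplication by $\mathcal G$.

Take a homogeneous $x\in e_j\mathcal G\subset\mathcal C$. For long words $w$, the elements $xA_w$ and $x\theta(w)$ have the same class in $\mathcal D$. By (5), this class lies in $H$ and has large degree, so it lies in $Z$. Up to left multiplication by powers of $\gamma_j$, finitely many $x$ span $e_j\mathcal G$, namely bases of $e_j\mathcal G_k$ for $0\le k<l_j$. So a single length $|w|=L$ works for all $x$. Consequently $Z$ contains the image of $e_j\mathcal I$, where $\mathcal I$ is the ideal of $\mathcal G$ generated by the $A_w$ with $|w|=L$.

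Every $e_i$ belongs to $\mathcal I$. Indeed, if $e_1,\dots,e_{i-1}$ do, then $y_i\equiv A_{w_i}$ modulo $\mathcal I$, and $e_i=\gamma_i^{-L}y_i^L\in\mathcal I$. It follows that $Z=e_j\mathcal D$.

Now let $k\ge k_q$ and $x\in e_j\mathcal D_k$. For large $\nu$, (4) gives $\gamma_j^\nu x\in e_jH_{k+\nu l_j}=\gamma_j^\nu H_k$. Hence $x\in e_jH_k\subset H_k$. Summing over $j$ completes the step.

*Step 3.* The ideal $\mathcal C$ is spanned by elements $A_wx$ with $x\in E\mathcal C$: cut each product of generators before its first factor that is not some $A_i$.

Suppose that $w=w'w''$ with $|w'|=T$. Then $A_wx$ and $\theta(w')A_{w''}x$ have the same class in $\mathcal D$. Expanding $A^\circ_{w'}$ writes $\theta(w')$ as a signed sum of products, each containing $E$ after at most $T$ letters. Therefore

$$\mathcal D_m=\sum_{|w|\le T}A_wE\mathcal D_{m-|w|}.$$

Since $m-T\ge k_q$, Step 2 and (3) show that the right side lies in $H_m$. □

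**Proposition 9** (removal of poles)**.** *Let $m\ge2r^5+2r^2$. If an equal-core network of width $r$ over $K$ has an integral tensor, then, after adjoining a root of $t$, the same tensor is represented by an integral equal-core network of width $r^2$.*

*Proof.* *Separation of growth rates.* If the tuple is nilpotent, its tensor is zero because $m\ge r$. Otherwise apply Lemma 4, absorbing the change of basis and the $m$-th power of the scalar into the outer cores. Call the resulting network $(U^{(1)},A^{(1)},V^{(1)})$. By Lemma 5, $p_1=\operatorname{rank}E(A^{(1)})\ge1$.

In the identity $A_w=\theta(w)+A^\circ_w$, the second term defines a network of width $r-p_1$, on the image of $I-E$. Repeat the procedure with that network until the remainder is nilpotent or has width zero. We obtain integral tuples $A^{(\beta)}$ of sizes $r_\beta$, whose idempotents have ranks $p_\beta$, with

$$r_1=r,\qquad r_{\beta+1}=r_\beta-p_\beta .$$

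From now on let $A=\bigoplus_\beta A^{(\beta)}$, and let $U$ and $V$ be the concatenated outer cores. Then $E=\bigoplus_\beta E(A^{(\beta)})$ has rank at most $r$, so Lemmas 6–8 apply. By construction,

$$\mathbf X(w)=U\theta(w)V\qquad(|w|=m).$$

The matrices $U$ and $V$ may have poles. Nevertheless, Lemma 8 gives

$$UxV\ \text{ is integral for every }x\in\mathcal C_m. \tag{6}$$

*Extension to all lengths.* By Lemma 6, $E=\sum_ix_ifx_i'$ with $x_i,x_i'\in\mathcal E_0$. For $k\in\mathbb Z$ define

$$\Pi_k=\sum_ix_i\delta^kx_i',\qquad N_i=(I-E)A_i,\qquad \Theta_k(w)=\sum_{w=w'w''}N_{w'}\Pi_kA_{w''}\in\mathcal C_{k+|w|},$$

where $w'$ and $w''$ may be empty. Since $\Pi_0=E$, a telescoping sum gives $\Theta_0(w)=A_w-N_w(I-E)=\theta(w)$ for nonempty $w$. For words of every length put

$$\Phi(w)=U\,\Theta_{m-|w|}(w)\,V .$$

This function agrees with $\mathbf X$ on length $m$. By (6), it is integral everywhere.

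*Hankel rank.* All the inner matrices are block diagonal, so $\Phi=\sum_\beta\Phi^{(\beta)}$. Fix a block and omit its superscript on matrices. The operator $\delta$ is invertible on a space of dimension at most $p_\beta$. By the Cayley–Hamilton theorem, there are scalars $c_s(l)$ with

$$\Pi_{k-l}=\sum_{s=0}^{p_\beta-1}c_s(l)\,\Pi_{k+s}\qquad(k,l\in\mathbb Z).$$

Sorting the splittings of $vw$ by the position of the cut gives $\Theta_k(vw)=\Theta_k(v)A_w+N_v(I-E)\Theta_k(w)$. Therefore

$$\begin{aligned}\Phi^{(\beta)}(vw)={}&\sum_s\big[U\Theta_{m-|v|+s}(v)\big]\,\big[c_s(|w|)A_wV\big]\\&+\sum_s\big[c_s(|v|)UN_v\big]\,(I-E)\,\big[\Theta_{m-|w|+s}(w)V\big].\end{aligned}$$

Each bracket depends only on $v$ or only on $w$. So $\Phi^{(\beta)}$ has Hankel rank at most

$$p_\beta r_\beta+p_\beta(r_\beta-p_\beta)=r_\beta^2-r_{\beta+1}^2 .$$

These numbers sum to at most $r^2$, and Lemma 3 finishes the proof. □

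*Proof of Theorem 2, sufficiency and bounded weights.* The assumptions imply $m\ge2r^5+2r^2$. For fixed sizes, the following is a first-order sentence about ordered fields:

> There is $C$ such that every tensor of a width-$r$ network with entries in $[-1,1]$ is also the tensor of a width-$r^2$ network with weights in $[-C,C]$.

Consider the real closed field of Puiseux series $\bigcup_k\mathbb R((t^{1/k}))$, with $t$ positive and infinitesimal. Elements of $[-1,1]$ have no pole, and series without a pole are bounded by $1/t$. By Proposition 9, the sentence holds there with $C=1/t$. By Tarski's transfer principle, it holds over $\mathbb R$. In the complex case, apply the principle to real and imaginary parts.

Now let $\mathbf X_k\in\mathbb M^{eq}_r$ converge to a tensor $\mathbf X$ with entries in $[-1,1]$. After dividing $\mathbf X_k$ by $\max(1,\|\mathbf X_k\|_\infty)$, represent it at width $r^2$ with weights in $[-C,C]$. A subsequence of the weights converges to a representation of $\mathbf X$. Other limits are covered by rescaling. □

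**Corollary 10** (rings)**.** *Let $r\ge2$ and $m\ge3r^5$. Every limit of tensors $w\mapsto\operatorname{tr}(\Lambda A_w)$ on $[n]^m$, with $\Lambda$ and $A_i$ of size $r\times r$, has the form $w\mapsto uA'_wv$, with vectors $u,v$ and matrices $A'_i$ of size $r^3\times r^3$.*

*Proof.* Write $\operatorname{tr}(\Lambda A_w)=\sum_{i=1}^rU_iA_wV_i$. The inner matrices constructed in Proposition 9 depend only on $A$. Its proof therefore applies with $x\mapsto\sum_iU_ixV_i$ in place of $x\mapsto UxV$. The extension $\Phi$ is again integral, and it is a sum of $r$ functions of Hankel rank at most $r^2$. Conclude by Lemma 3, transfer and compactness. □

### 2.6 WIDTH $r^2$ IS NECESSARY

Choose two letters $a,b$ and let all other letters act by zero. Consider the graph on $\{0,\dots,r-1\}$ formed by the cycle

$$0\xrightarrow{a}1\xrightarrow{a}\cdots\xrightarrow{a}r-1\xrightarrow{b}0$$

and one loop at $0$ labelled $b$. Give the cycle edges weight $1$ and the loop weight $\varepsilon$. Let $B_a,B_b$ be the weighted adjacency matrices, and let $u_0,\dots,u_{r-1}$ be the standard row vectors.

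A word labels at most one path from $0$. A path of length $m$ that uses the loop $k$ times ends at $m-k$ modulo $r$. Take $\sigma\equiv m+1\pmod r$. Paths ending at $\sigma$ have $k\equiv r-1\pmod r$, so

$$Y(w):=\lim_{\varepsilon\to0}\varepsilon^{1-r}u_0B_wu_\sigma^{\top}=\begin{cases}1,&\text{if $w$ labels a path from $0$ with exactly $r-1$ loops,}\\0,&\text{otherwise.}\end{cases} \tag{7}$$

Placing $Y(w)$ in one entry of each slice gives a tensor $\mathbf Y\in\operatorname{cl}\mathbb M^{eq}_r$.

Put $c=a^{r-1}b$. A *homogeneous polynomial* is a complex combination of words in $a,b$ of one length. We say that such a polynomial $g$ has *order $k$* if

$$B_g=O(\varepsilon^k)\quad\text{and}\quad u_0B_g=\varepsilon^ku_0+O(\varepsilon^{k+1}).$$

Orders add under multiplication. The word $c$ has order $0$. The word $cb$ has order $1$, since every path labelled $bb$ uses the loop.

**Lemma 11** (annihilating an irreducible block)**.** *Let $S=(S_a,S_b)$ be an irreducible pair of complex $s\times s$ matrices. At least one of the following holds:*

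1. *$S_g=0$ for some $g$ of order $0$ and degree at most $r(s+s^2)$;*
2. *$S_{cb}=0$ and $s\ge r$.*

*Proof.* Call a word *defective* if it is not a factor of $ccc\cdots$. Any word containing a defective factor is defective.

*Suppose that all defective words vanish on $S$.* Then $S_{cb}=0$. If $S_c$ is nilpotent, the first alternative holds with $g=c^s$. Otherwise, for each rotation $c_i=a^{r-1-i}ba^i$, $0\le i<r$, the matrix $S_{c_i}$ has a left eigenvector $\xi_i$ with nonzero eigenvalue. For $i\ne j$ the word $c_ic_j$ is defective, so $\xi_iS_{c_j}=0$. Hence the $\xi_i$ are linearly independent, and $s\ge r$.

*Suppose that some defective word does not vanish on $S$.* By Burnside's theorem, the words span the full matrix algebra. The defective words span a nonzero ideal, so they span it too.

There is a multilinear polynomial whose values on $s\times s$ matrices are scalar and not all zero (Formanek, 1972; Razmyslov, 1973). Substituting suitable defective words and rescaling gives a homogeneous combination $h$ of defective words with $S_h=I$. Let $L=\deg h$, and let $\sum_i\chi_ix^i$ be the characteristic polynomial of $S_c^L$. The homogeneous polynomial $\sum_i\chi_ic^{Li}h^{r(s-i)}$ vanishes on $S$. Thus, for $k=Ls$,

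$$S_c^k\in\operatorname{span}\{S_w:\ |w|=rk,\ w\ne c^k\}. \tag{8}$$

It remains to lower the degree. Let $D$ be the Drazin inverse of $S_c$, which inverts its invertible part and vanishes on its nilpotent part. Put

$$W_k=\operatorname{span}\{D^kS_w:\ |w|=rk,\ w\ne c^k\}.$$

Then $W_0=0$. Splitting off the last $r$ letters gives

$$W_{k+1}=W_1+\sum_{|v|=r}DW_kS_v .$$

So the $W_k$ increase and are constant from $k=s^2$ on. By (8), the projector $DS_c$ lies in some $W_k$, and hence in $W_{s^2}$.

Write $DS_c=D^{s^2}S_{g'}$, where $g'$ is a combination of words of length $rs^2$ other than $c^{s^2}$. Multiplying on the left by $S_c^{s+s^2}$ shows that $g=c^s(c^{s^2}-g')$ vanishes on $S$. The only path of length $rs^2$ from $0$ that avoids the loop is labelled $c^{s^2}$. Therefore $u_0B_{g'}=O(\varepsilon)$, and $g$ has order $0$. □

*Proof of Theorem 2, necessity.* Suppose that $Y(w)=uM_wv$ for $|w|=m$, with matrices of size $R<r^2$. Over $\mathbb C$, bring $(M_a,M_b)$ to block upper triangular form with irreducible diagonal blocks.

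For each block choose a polynomial that vanishes on it. Take the polynomial of order $0$ from Lemma 11 if it exists, and $cb$ otherwise. The second choice is made at most $r-1$ times, because each such block has size at least $r$. The product of the chosen polynomials, in the order of the blocks, vanishes on $M$. Append copies of $cb$ until there are exactly $r-1$ of them.

The resulting polynomial $g$ has order $r-1$, satisfies $M_g=0$, and has degree at most

$$r(R+R^2)+(r-1)(r+1)\le r^5-r^3+r^2-1\le m .$$

Let $z$ be the prefix of $ccc\cdots$ of length $m-\deg g$, and extend $Y$ linearly. Then $Y(gz)=uM_gM_zv=0$. On the other hand, by (7), $Y(gz)$ is the coefficient of $\varepsilon^{r-1}$ in the sum of the entries of $u_0B_gB_z$. Since $g$ has order $r-1$, this coefficient is $1$, a contradiction. □

Theorem 2 has a direct meaning for training. Take a continuous loss on tensors with bounded sublevel sets. Its infimum over networks of width $r$ is attained by a network of width $r^2$. For the loss $\|\mathbf X-\mathbf Y\|$, on the other hand, the infimum is zero at each width from $r$ to $r^2-1$, and the weights of every minimizing sequence at these widths are unbounded.

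We have not optimized the depth threshold, and we do not determine the exact width for $d<3r^5$.

## 3 WORKED EXAMPLES

The following computations illustrate the two halves of Theorem 2 and can be checked by hand.

### 3.1 THE EXTREMAL LIMIT AT WIDTH TWO

Let $r=2$ and let $m$ be odd. Then $Y$ is the indicator of the words $(ab)^ib(ab)^j$ of length $m$. The approximating network has two states. The parity of $m$ forces an odd number of loops, and the weight $\varepsilon$ suppresses paths with three or more.

An exact network can record the position on the cycle and whether the loop has been used, which takes four states. The argument of Subsection 2.6 needs only $d\ge r^5$, so four is optimal for $d\ge32$.

### 3.2 CANCELLATION BETWEEN TWO GROWTH RATES

Take

$$A_a=\operatorname{diag}(1,t),\quad A_b=\operatorname{diag}(0,t^2),\quad U=(-t^{-1},\,t^{-m-1}),\quad V=(1,1)^\top .$$

On a word of length $m$ with $k$ letters $b$, the output is $0$ if $k=0$ and $t^{k-1}$ otherwise. The tensor is integral and tends to the W state. On $a^l$ with $l\ne m$, however, the output $t^{l-m-1}-t^{-1}$ has a pole, so Lemma 3 does not apply directly.

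The first step of Proposition 9 selects the idempotent $\operatorname{diag}(1,0)$. The second divides the remaining block by $t$. We may take $\Pi_k=E$ for all $k$. The extension $\Phi$ then equals $0$ or $t^{k-1}$ as above, now on words of every length. It has the integral representation

$$U'=(1,0),\quad A'_a=I,\quad A'_b=\begin{pmatrix}0&1\\0&t\end{pmatrix},\quad V'=(0,1)^\top ,$$

and setting $t=0$ gives an exact network for the limit.

## REFERENCES

Anonymous. Expressive power of Tensor-Train networks with equal TT-cores. Manuscript under double-blind review, n.d.

Thomas Barthel, Jianfeng Lu, and Gero Friesecke. On the closedness and geometry of tensor network state sets. *arXiv:2108.00031*, 2022.

Jean Berstel and Christophe Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

Arthur Bik, Jan Draisma, Rob Eggermont, and Andrew Snowden. Uniformity for limits of tensors. *arXiv:2305.19866*, 2023.

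Emmanuel Breuillard and Koji Fujiwara. On the joint spectral radius for isometries of non-positively curved spaces and uniform growth. *Annales de l'Institut Fourier*, 71, 2021.

Matthias Christandl, Angelo Lucia, Péter Vrana, and Albert H. Werner. Tensor network representations from the geometry of entangled states. *SciPost Physics*, 9:042, 2020.

Nadav Cohen, Or Sharir, and Amnon Shashua. On the expressive power of deep learning: A tensor analysis. In *Conference on Learning Theory*, pp. 698–728, 2016.

Adam Czapliński, Mateusz Michałek, and Tim Seynnaeve. Uniform matrix product states from an algebraic geometer's point of view. *arXiv:1904.07563*, 2019.

Vin de Silva and Lek-Heng Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30(3):1084–1127, 2008.

Michel Fliess. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53:197–222, 1974.

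Marta Florido-Llinàs, Álvaro M. Alhambra, David Pérez-García, and J. Ignacio Cirac. Uniform matrix product states with a boundary. *arXiv:2512.11968*, 2025.

Edward Formanek. Central polynomials for matrix rings. *Journal of Algebra*, 23:129–132, 1972.

Nathan Jacobson. *Basic Algebra II*. W. H. Freeman, second edition, 1989.

Valentin Khrulkov, Alexander Novikov, and Ivan Oseledets. Expressive power of recurrent neural networks. *arXiv:1711.00811*, 2018.

Tsit-Yuen Lam. *A First Course in Noncommutative Rings*. Springer, second edition, 2001.

Joseph M. Landsberg, Yang Qi, and Ke Ye. On the geometry of tensor network states. *Quantum Information and Computation*, 12:346–354, 2012.

Mateusz Michałek and Yaroslav Shitov. Quantum version of Wielandt's inequality revisited. *IEEE Transactions on Information Theory*, 65(8):5239–5242, 2019.

Karl Nachtigall. Powers of matrices over an extremal algebra with applications to periodic graphs. *Mathematical Methods of Operations Research*, 46:87–102, 1997.

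David Pérez-García, Frank Verstraete, Michael M. Wolf, and J. Ignacio Cirac. Matrix product state representations. *Quantum Information and Computation*, 7:401–430, 2007.

Claudio Procesi. The invariant theory of $n\times n$ matrices. *Advances in Mathematics*, 19:306–381, 1976.

Yuri P. Razmyslov. On a problem of Kaplansky. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 37:483–501, 1973.

Sergeĭ Sergeev and Hans Schneider. CSR expansions of matrix powers in max algebra. *Transactions of the American Mathematical Society*, 364:5969–5994, 2012.
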